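# Stable Multiplicative Reformulation of a Monotonic Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many linear factors a multiplicative constraint needs in order to replace a monotonic constraint on $m\ge2$ convex functions. Additional variables and arbitrary compact convex constraints are allowed, but the replacement must obey a linear error bound. The worst-case answer is $2m$. This many factors always suffice, and for some continuously differentiable constraints no product of fewer factors will do, even if the factors may be convex. For constraints with boundary of class $C^{1,\beta}$ the worst-case number is $2+\lfloor 2(m-1)/(1+\beta)\rfloor$ if $0<\beta<1$, and $m$ if $\beta=1$.

**Key words:** Monotonic constraint; Multiplicative constraint; Rank of nonconvexity; Extended formulation; Error bound

## 1. Introduction

Many of the nonconvex problems that can be solved to global optimality have their nonconvexity confined to a few functions of the variables. The number of these functions, called the rank, then matters far more than the number of variables (see [6]). Tuy and Luc [13] studied the problem

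$$\max\{\langle c,x\rangle \mid x\in D,\ \varphi(g(x))\le 1\},\tag{Q}$$

where $D$ is compact and convex, $g=(g_1,\dots,g_m)$ has positive convex components, and $\varphi$ is lower semi-continuous and increasing. Earlier methods, such as that of Kuno et al. [7], dealt with the product $\varphi(y)=\prod_i y_i$, which gives a reverse convex constraint. The polyblock method of [13] uses monotonicity alone and so covers a wider class. Its cost was found to be governed mainly by $m$, and much less by the size of the convex part.

These two observations suggest a question: *how much wider is the monotonic class, once the convex part may be enlarged at will?* In other words, how many factors does a product need to do the work of an arbitrary increasing function of $m$ variables?

If only exact feasibility matters, two factors are enough (Section 7). However, a small violation of such a product can conceal a much larger violation of the original constraint. Since algorithms work with tolerances, we require the reformulation to be *stable*: the old violation must be at most a constant times the new one. Under this requirement we prove that, for $m\ge 2$: (1) $2m$ linear factors always suffice; (2) for some $\varphi$ of class $C^1$, no monotonic reverse convex constraint of rank below $2m$ suffices; (3) the worst-case number decreases from $2m$ to $m$, by an exact formula, as the boundary smoothness increases to $C^{1,1}$; (4) for the truncated epigraph of a $C^2$ function satisfying a nondegeneracy condition, the least monotonic rank and the least number of factors both equal one plus the largest number of negative eigenvalues of the Hessian.

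The doubling has a simple cause. Averaging two feasible points at distance $\delta$ may violate a monotonic constraint by an amount of order $\delta$, but violates a product constraint by at most order $\delta^2$. The $(m-1)$-dimensional boundary must therefore be spread out so that distances $\delta$ become $\sqrt\delta$, which doubles its dimension. This count suggests $2m-1$ factors. The delicate point is that this critical number fails.

The closest earlier results concern d.c. representations. Thach [11] showed that any compact set is a linear image of a difference of two convex sets, and Thach and Konno [12] introduced an index of nonconvexity for such representations. The usual construction lifts the set to a paraboloid, and in general guarantees only a square-root error bound. Matsui [9] showed that two linear factors already encode NP-hard problems. For mixed-integer convex formulations, Lubin, Vielma and Zadik [8] bounded the number of integer variables from below by examining midpoints of feasible points, and our lower bounds use a quantitative form of that idea. We know of no earlier comparison of monotonic and multiplicative ranks under an error bound.

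Section 2 gives the definitions, and Section 3 reduces the existence of a stable multiplicative formulation to a metric condition. The reformulation is constructed in Section 4 and shown to be best possible in Section 5. Section 6 treats twice differentiable constraints. Section 7 discusses polyblocks and weaker error bounds.

## 2. Preliminary Transformations

We write $e=(1,\dots,1)$, $|\cdot|$ for the Euclidean norm, and $a_+=\max\{a,0\}$. The letter $C$ denotes constants that may change from line to line.

Throughout, $\varphi:R^m\to R$ is increasing and lower semi-continuous. A function given only on $R^m_+$, such as the product, is extended by $\varphi(y)=\varphi(y_+)$. We assume that $G=\{y\mid\varphi(y)\le1\}$ is neither empty nor all of $R^m$. The *violation function* of $G$ is

$$h(y)=\min\{\eta\in R\mid y-\eta e\in G\}$$

(a topical function in the terminology of [10]). Put $d=m-1$ and introduce the linear coordinates

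$$t(y)=(y_1-y_m,\dots,y_d-y_m),\qquad s(y)=(y_1+\dots+y_m)/m.$$

The point with coordinates $t,s$ is denoted by $y(t,s)$.

**LEMMA 1.** (i) *The function $h$ is finite and increasing, $h(y+\eta e)=h(y)+\eta$, $G=\{h\le0\}$, and*

$$h(y')-h(y)\le\max_i\,(y'_i-y_i).\tag{1}$$

(ii) *We have $h(y)=s(y)+H(t(y))$, where $H$ is Lipschitz with a constant depending only on $m$.*

(iii) *Conversely, if $H:R^d\to R$ is $(1/m)$-Lipschitz for the maximum norm, then $h=s+H\circ t$ is increasing and is the violation function associated with $\varphi=1+h$.*

*Proof.* (i) The set $G$ is closed and contains, with any point, all smaller points. Hence the admissible $\eta$ form a closed halfline. The first assertions follow, and (1) follows from $y'\le y+\max_i(y_i'-y_i)\,e$.

(ii) Take $H(t)=h(y(t,0))$.

(iii) If $\delta\in R^m_+$, then $s(\delta)\ge|\delta|_\infty/m$ and $|t(\delta)|_\infty\le|\delta|_\infty$. So $h$ is increasing, and clearly $h(y+\eta e)=h(y)+\eta$. □

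Thus $h_+$ is the distance to $G$ in the maximum norm. For the product, on any compact subset of $R^m_{++}$,

$$C^{-1}h_+(y)\le\Big(\prod_i y_i-1\Big)_+\le C\,h_+(y).\tag{2}$$

The first inequality holds because $(\prod_i y_i)^{-1/m}y\in G$, and the second because the product is locally Lipschitz.

Let $S\subset R^n$ be nonempty and compact. A *formulation of rank $m$* of $S$ consists of a compact convex set $D\subset R^n\times R^{n'}$ with any $n'\ge0$, a continuous componentwise convex map $g:D\to R^m_{++}$, and a function $\varphi$ as above, such that

$$S=\{x\mid (x,u)\in D,\ \varphi(g(x,u))\le1\text{ for some }u\}.$$

The formulation is *stable* if, for some constant $\Gamma>0$,

$$\operatorname{dist}(x,S)\le\Gamma\,h_+(g(x,u))\qquad\forall (x,u)\in D.\tag{3}$$

It is *reverse convex* if $R^m\setminus G$ is convex. This covers all products of positive convex functions. It is *linear multiplicative* if $\varphi$ is the product and $g$ is affine.

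Let $\operatorname{mon}(S)$ be the least rank of a stable formulation of $S$, and $\operatorname{mul}(S)$ the least rank of a stable linear multiplicative one. Clearly $\operatorname{mon}(S)\le\operatorname{mul}(S)$. Also $\operatorname{mon}(S)\le n+1$. To see this, rescale so that $S\subset D=[0,1]^n$, put $g(x)=y(x,3)$, and apply Lemma 1(iii) to $H=-3+\operatorname{dist}_\infty(\cdot,S)/(n+1)$.

## 3. Basic Properties

Consider a finite convex combination $\bar x=\sum_i\alpha_ix^i$. For any map $\tau$ defined at the points $x^i$ we write $\tau^i=\tau(x^i)$, $\bar\tau=\sum_i\alpha_i\tau^i$, and

$$V(\tau)=\sum_{i,j}\alpha_i\alpha_j|\tau^i-\tau^j|^2=2\sum_i\alpha_i|\tau^i-\bar\tau|^2 .$$

Let $Z\subset R^n$ be nonempty and compact, and let $f:R^n\to R$ be continuous. A *code of dimension $p$ for $(Z,f)$* is a bounded map $\tau:Z\to R^p$ such that

$$f(\bar x)\le V(\tau)\quad\text{for every convex combination of points of }Z.\tag{4}$$

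No continuity of $\tau$ is required. A constant factor on the right of (4) can be absorbed by rescaling $\tau$. A *code for $S$* means a code for $(S,\operatorname{dist}(\cdot,S))$.

Our first construction attaches a label to each point and takes the convex hull, as in the embedding formulations of integer programming [14].

**PROPOSITION 1.** *Suppose $(Z,f)$ has a code of dimension $p$ with $|\tau|\le\rho$, where $\rho>0$. Then there is a compact convex set $E\subset\operatorname{conv}Z\times[2^{-p},2]^{p+1}$ such that*

(a) *for each $x\in Z$ there is $v$ with $(x,v)\in E$ and $\prod_i v_i=1$;*

(b) *$f(x)\le 2^{p+6}\rho^2\,(\prod_i v_i-1)$ for all $(x,v)\in E$.*

*Proof.* Put $w(x)=\frac32e+\tau(x)/(2\rho)\in[1,2]^p$ and $q(w)=1/(w_1\cdots w_p)$. Let $E$ be the closed convex hull of the points

$$\big(x,\ w(x),\ q(w(x))\big),\qquad x\in Z.$$

Then (a) holds. With $a_i=1/w_i$, the Hessian of $q$ is $q(w)(\operatorname{diag}(a_i^2)+aa^T)$, which is at least $2^{-p-2}I$ on $[1,2]^p$. Let $(\bar x,v)$ be a convex combination of the generating points. Since $q(\bar w)\le1$,

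$$\prod_i v_i-1=\frac{\sum_i\alpha_iq(w^i)-q(\bar w)}{q(\bar w)}\ge2^{-p-4}V(w)=\frac{V(\tau)}{2^{p+6}\rho^2}.$$

By (4) this gives (b) on the convex hull, and by continuity on its closure. □

For the converse we combine a point with a normal vector, a device familiar from the approximation of convex bodies [3]. Let $P$ be the orthogonal projection onto $e^\perp$. If the coordinates of $\lambda$ and of $\lambda'$ each sum to 1, then

$$\langle\lambda'-\lambda,\ y-y'\rangle\le\tfrac14\,|P(y-\lambda)-P(y'-\lambda')|^2.\tag{5}$$

This is the inequality $\langle a,b\rangle\le\frac14|a+b|^2$ for $a=\lambda'-\lambda\in e^\perp$ and $b=P(y-y')$.

**PROPOSITION 2.** *Suppose $S$ has a reverse convex formulation of rank $k$ in which $f(x)\le\Gamma h_+(g(x,u))$ on $D$. Then $(S,f)$ has a code of dimension $k-1$ with*

$$|\tau|\le\tfrac12\sqrt\Gamma\,(1+\max_D|g|).$$

*Proof.* We have $h(y)>\eta$ if and only if $y-\eta e\notin G$. Since the complement of $G$ is convex, $h$ is concave. By Lemma 1(i) its supergradients lie in the unit simplex.

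For $x\in S$ choose $u(x)$ with $(x,u(x))\in D$ and $y(x):=g(x,u(x))\in G$. Choose a supergradient $\lambda(x)$ of $h$ at $y(x)$, and set

$$\tau(x)=\tfrac12\sqrt\Gamma\,P(y(x)-\lambda(x))\in e^\perp\cong R^{k-1}.$$

The bound on $|\tau|$ is clear. Take a convex combination of points of $S$. Since $h(y^i)\le0$, we have $h(y^j)\le\langle\lambda^i,y^j-y^i\rangle$ for all $i,j$. Hence, for each $j$,

$$h(\bar y)\le h(y^j)+\langle\lambda^j,\bar y-y^j\rangle\le\sum_i\alpha_i\langle\lambda^j-\lambda^i,\ y^i-y^j\rangle .$$

Averaging over $j$ and using (5) gives $\Gamma h_+(\bar y)\le V(\tau)$. Finally, $(\bar x,\bar u)\in D$ and $g(\bar x,\bar u)\le\bar y$, so $f(\bar x)\le\Gamma h_+(\bar y)$. □

Propositions 1 and 2, together with (2), give the following criterion.

**COROLLARY 1.** *The following are equivalent:* (i) *$S$ has a stable reverse convex formulation of rank $k$;* (ii) *$S$ has a code of dimension $k-1$;* (iii) *$S$ has a stable linear multiplicative formulation of rank $k$.*

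The next bound holds for all increasing functions $\varphi$.

**PROPOSITION 3.** *Let $U$ be a ball in $R^\nu$, $\nu\ge1$. Suppose there are a map $x:U\to S$ and a number $\kappa>0$ such that*

$$\operatorname{dist}\Big(\sum_i\alpha_ix(v^i),\,S\Big)\ge\kappa\sum_{i,j}\alpha_i\alpha_j|v^i-v^j|^2$$

*for all convex combinations of points of $U$. Then $\operatorname{mon}(S)\ge\nu+1$.*

*Proof.* Take a stable formulation of rank $m$ with constant $\Gamma$. For small $r>0$ choose $v^1,\dots,v^N\in U$ at mutual distance at least $r$, with $N\ge C^{-1}r^{-\nu}$. Let $y^i\in G$ be the value of $g$ at a feasible point of $D$ lying over $x(v^i)$.

Fix $j$ and let $z=\sum_{i\ne j}\alpha_iy^i$ be a convex combination. Apply the hypothesis with weight $1/2$ at $j$ and weights $\alpha_i/2$ elsewhere. By (3), the convexity of $g$, and (1),

$$\frac{\kappa r^2}{2\Gamma}\le h\Big(\frac{y^j+z}2\Big)\le\frac12\max_l\,(z_l-y^j_l).$$

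By the minimax theorem there is $\lambda^j$ in the unit simplex with $\langle\lambda^j,y^i-y^j\rangle\ge\kappa r^2/\Gamma$ for all $i\ne j$. Add the inequalities for $(i,j)$ and $(j,i)$ and apply (5). It follows that the points $P(y^i-\lambda^i)$ are at mutual distance at least $r\sqrt{8\kappa/\Gamma}$.

These points lie in a bounded subset of an $(m-1)$-dimensional space, and this subset does not depend on $r$. Hence $N\le Cr^{-(m-1)}$. Letting $r\to0$ gives $\nu\le m-1$. □

## 4. Reformulation Method

Codes will be obtained by rewriting digits. The following lemma is an elementary one-sided form of Assouad's embedding [1].

**LEMMA 2.** *Let $T\subset R^d$ be bounded, and let $p\gamma>d$, where $p\ge1$ is an integer. There is a map $\sigma:T\to[0,1]^p$ such that $|t-t'|^\gamma\le C|\sigma(t)-\sigma(t')|$ for all $t,t'\in T$.*

*Proof.* We may assume $T=[0,1)^d$. Choose an integer $b\ge2$ so large that $B=\lceil b^{d/p}\rceil$ satisfies $2B\le b^\gamma$. Choose an injection $\iota:\{0,\dots,b-1\}^d\to\{0,\dots,B-1\}^p$. If $t=\sum_{j\ge1}a_jb^{-j}$ is the standard expansion of $t$ in base $b$, put

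$$\sigma(t)=\sum_{j\ge1}2\,\iota(a_j)\,(2B)^{-j}.$$

Suppose the expansions of $t$ and $t'$ first differ at place $j$. Then $|t-t'|_\infty\le b^{1-j}$, while

$$|\sigma(t)-\sigma(t')|_\infty\ge2(2B)^{-j}-(2B-2)\sum_{i>j}(2B)^{-i}\ge(2B)^{-j}\ge b^{-\gamma j}.\qquad\square$$

For $0<\beta\le1$ we say that $G$ is *of class $C^{1,\beta}$* if $h$ has a locally $\beta$-Hölder gradient. By the implicit function theorem, this holds when $\varphi$ is of class $C^{1,\beta}$ with nonzero gradient near the boundary of $G$. Define

$$k(m,\beta)=2+\Big\lfloor\frac{2(m-1)}{1+\beta}\Big\rfloor\quad(0\le\beta<1),\qquad k(m,1)=m .$$

In particular $k(m,0)=2m$.

**THEOREM 1.** *Let $m\ge2$ and let $Y\subset R^m$ be a compact box meeting $G$. Let either $\beta=0$ and $G$ be arbitrary, or $0<\beta\le1$ and $G$ be of class $C^{1,\beta}$. Put $k=k(m,\beta)$. There are a compact convex set $E\subset Y\times R^k_{++}$ and a constant $\Gamma$ with the following property. For all $D,g$ with $g(D)\subset Y$, problem* (Q) *has the same feasible points $x$ as*

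$$\max\Big\{\langle c,x\rangle\ \Big|\ x\in D,\ g(x)\le y,\ (y,v)\in E,\ \prod_{i=1}^kv_i\le1\Big\},\tag{PQ}$$

*and every $(x,y,v)$ satisfying the convex constraints of* (PQ) *satisfies*

$$h_+(g(x))\le\Gamma\Big(\prod_{i=1}^k v_i-1\Big).\tag{6}$$

*Proof.* We construct a code of dimension $p=k-1$ for $(G\cap Y,h_+)$. Take a convex combination of points $y^i\in G\cap Y$, and put $t^i=t(y^i)$. Since $s$ is linear and $h(y^i)\le0$, Lemma 1(ii) gives

$$h(\bar y)\le H(\bar t)-\sum_i\alpha_iH(t^i)\le C\sum_i\alpha_i|t^i-\bar t|^{1+\beta}\le C\sum_{i,j}\alpha_i\alpha_j|t^i-t^j|^{1+\beta}.\tag{7}$$

For $\beta=0$ the middle inequality is the Lipschitz property of $H$. For $\beta>0$ it is Taylor's formula at $\bar t$, in which the linear terms cancel. The last inequality follows from the convexity of $|\cdot|^{1+\beta}$.

If $\beta=1$, then (7) shows that a multiple of $t(y)$ is a code of dimension $d=k-1$. If $\beta<1$, put $\gamma=(1+\beta)/2$. Then $p=\lfloor d/\gamma\rfloor+1$, so $p\gamma>d$. By (7) and Lemma 2, applied to $T=t(Y)$, a multiple of $\sigma(t(y))$ is a code.

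Let $E$ be given by Proposition 1. Property (b) and the monotonicity of $h$ give (6). Hence every $x$ feasible for (PQ) is feasible for (Q). Conversely, if $x$ is feasible for (Q), take $y=g(x)\in G\cap Y$ and use property (a). □

By (6), this transformation turns stable formulations into stable ones. Moreover, a set with $\operatorname{mon}(S)=1$ is convex, so it has a code of dimension zero and $\operatorname{mul}(S)=1$. We obtain:

**COROLLARY 2.** *Every nonempty compact set $S$ satisfies $\operatorname{mon}(S)\le\operatorname{mul}(S)\le2\operatorname{mon}(S)$.*

## 5. Minimal Number of Factors

Counting well separated points at a single scale cannot exclude $2m-1$ factors. We shall instead add up the room that a code needs at all scales. The situation resembles the borderline case of Sard's theorem; see [2], and [5] for the connection with Assouad's embedding.

For a nonempty bounded open set $A\subset R^p$, let $\operatorname{rad}A$ be the radius of a ball of the same volume. Let $B(r)$ be the open ball of radius $r$ about the origin. The Brunn–Minkowski inequality [4] gives

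$$\operatorname{rad}(A+B(r))\ge\operatorname{rad}A+r.\tag{8}$$

**LEMMA 3.** *Let a set $T$ be partitioned into $2^d$ nonempty cells of generation 1, where $d\ge1$. For $j<L$, let each cell of generation $j$ be partitioned into $2^d$ nonempty cells of generation $j+1$. Let $r_1,\dots,r_L>0$ satisfy $r_{j+1}\le r_j/\sqrt2$. Suppose that $\tau:T\to R^p$, $p\ge1$, satisfies $|\tau|\le\rho$, and that $|\tau(t)-\tau(t')|\ge2r_j$ whenever $t,t'$ lie in different cells of generation $j$. Then*

$$\rho\ge\frac18\sum_{j=1}^L2^{jd/p}\,r_j.$$

*Proof.* Let $w_j$ be the least value of $\operatorname{rad}(\tau(Q)+B(r_j))$ over the cells $Q$ of generation $j$. Then $w_L\ge r_L$.

Let $Q$ have generation $j<L$. The sets $\tau(Q')+B(r_{j+1})$, for the $2^d$ subcells $Q'$ of $Q$, are pairwise disjoint. So their union $A$ has $\operatorname{rad}A\ge2^{d/p}w_{j+1}$. Since $A+B(r_j-r_{j+1})=\tau(Q)+B(r_j)$ and $r_j-r_{j+1}\ge r_j/4$, inequality (8) yields

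$$w_j\ge2^{d/p}w_{j+1}+r_j/4.$$

Therefore $2^{d/p}w_1\ge\frac14\sum_j2^{jd/p}r_j$. On the other hand, the $2^d$ disjoint sets of generation 1 lie in $B(\rho+r_1)$, and $2r_1\le2\rho$. Hence $2^{d/p}w_1\le2\rho$. □

We apply the lemma to Cantor sets. Let $\ell_1>\ell_2>\dots>0$ satisfy $\sum_j2^{j-1}\ell_j<1$. Starting from $[0,1]$, at stage $j$ remove an open *gap* of length $\ell_j$ from the middle of each remaining interval. Let $K$ be the set that is left. The cells of generation $j$ of $K^d$ are its intersections with the products of intervals remaining after stage $j$. Two points in different cells of generation $j$ are separated, in some coordinate, by a gap of stage at most $j$.

**THEOREM 2.** *Let $m\ge2$ and $0\le\beta\le1$. There are a polytope $D\subset R^m_{++}$ and an increasing function $\varphi$ of class $C^1$, with $G$ of class $C^{1,\beta}$ if $\beta>0$, such that $S_\beta=\{y\in D\mid\varphi(y)\le1\}$ has the following properties. This formulation of $S_\beta$ is stable, and*

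$$\operatorname{mon}(S_\beta)=m,\qquad\operatorname{mul}(S_\beta)=k(m,\beta).$$

*No stable reverse convex formulation of $S_\beta$ has rank less than $k(m,\beta)$.*

*Proof.* Suppose first that $\beta<1$, and put $\gamma=(1+\beta)/2$.

*Construction.* Choose $a$ with $1<a<1/\gamma$, and set

$$\ell_j=c_0\,2^{-j}j^{-a},\qquad A_j=2^{-(1+\beta)j}j^{-2},$$

where $c_0>0$ is so small that $\sum_j2^{j-1}\ell_j<1$. Then $\varepsilon_j:=A_j/\ell_j^{1+\beta}\to0$. Let $\chi\ge0$ be a smooth function with compact support in $(0,1)$, with $\chi(1/2)=1$ and $\chi''(1/2)<0$. On each gap $(z,z+\ell_j)$ of stage $j$ put

$$\psi(\xi)=A_j\,\chi\big((\xi-z)/\ell_j\big),$$

and put $\psi=0$ off the gaps.

On such a gap, $|\psi'|\le C\varepsilon_j\ell_j^\beta$ and $|\psi''|\le C\varepsilon_j\ell_j^{\beta-1}$. The gaps are disjoint and the first bound tends to zero. So the sum of the bumps converges in $C^1$, and $\psi'$ vanishes off the gaps. If $\beta>0$, the second bound shows that $\psi'$ is $\beta$-Hölder on each closed gap with a common constant, and hence on all of $R$.

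Let $H(t)=-3+\kappa\sum_{i=1}^d\psi(t_i)$, with $\kappa>0$ so small that $H\le-2$ and Lemma 1(iii) applies. Put

$$h=s+H\circ t,\qquad\varphi=1+h,\qquad D=\{y(t,s)\mid t\in[0,1]^d,\ 2\le s\le4\}.$$

Then $D\subset R^m_{++}$. If $y\in D$ and $h(y)>0$, then $y-h(y)e\in S_\beta$. Together with (1), this gives

$$h_+(y)\le\operatorname{dist}(y,S_\beta)\le\sqrt m\,h_+(y)\qquad\forall y\in D.\tag{9}$$

So the formulation is stable. Hence $\operatorname{mon}(S_\beta)\le m$, and $\operatorname{mul}(S_\beta)\le k(m,\beta)$ by Theorem 1.

*Monotonic rank.* The function $H$ is strongly concave on a small ball $U$ about $(1/2,\dots,1/2)$. The points $x(v)=y(v,-H(v))$, $v\in U$, belong to $S_\beta$. At a convex combination of them, $h$ equals $H(\bar v)-\sum_i\alpha_iH(v^i)$. By (9), Proposition 3 applies with $\nu=d$. Thus $\operatorname{mon}(S_\beta)=m$.

*Multiplicative rank.* Let $\tau$ be a code of dimension $p$ for $S_\beta$, with $|\tau|\le\rho$. For $t\in K^d$ the point $y(t,3)$ belongs to $S_\beta$; write $\tau(t)$ for its code.

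Let $t,t'$ lie in different cells of generation $j$. The segment from $y(t,3)$ to $y(t',3)$ contains a point $\bar y$, one of whose $t$-coordinates is the midpoint of a gap of stage at most $j$. Since $\psi\ge0$ and the $A_j$ decrease, $h(\bar y)\ge\kappa A_j$. By (9) and (4),

$$\kappa A_j\le2\alpha_1\alpha_2|\tau(t)-\tau(t')|^2\le\tfrac12|\tau(t)-\tau(t')|^2.\tag{10}$$

In particular $p\ge1$, and Lemma 3 applies with $r_j=\sqrt{\kappa/2}\;2^{-\gamma j}/j$. If $p\gamma\le d$, it gives

$$\rho\ge\frac{\sqrt{\kappa/2}}8\sum_{j=1}^L\frac1j\qquad\text{for every }L,$$

which is impossible. Hence $p\ge\lfloor d/\gamma\rfloor+1=k(m,\beta)-1$. Corollary 1 now gives the remaining assertions for $\beta<1$.

For $\beta=1$, keep only the bump in the first gap. Then $h$ is smooth, and the same arguments give (9) and $\operatorname{mon}(S_1)=m$. Theorem 1 gives $\operatorname{mul}(S_1)=m$. □

As $\beta$ runs over $[0,1]$, the number $k(m,\beta)$ takes every integer value from $m$ to $2m$. So for $m\ge2$ the inequalities of Corollary 2 are the only relations between the two ranks.

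**COROLLARY 3.** *As $S$ ranges over the nonempty compact subsets of Euclidean spaces, the pairs $(\operatorname{mon}(S),\operatorname{mul}(S))$ that occur are exactly $(1,1)$ and the pairs $(m,k)$ with $2\le m\le k\le2m$.*

## 6. Twice Differentiable Constraints

For smooth constraints, both ranks can often be read off from the Hessian. Let $Z\subset R^n$ be compact and convex with nonempty interior. Let $F$ be of class $C^2$ near $Z$, let $M\ge\max_ZF$, and put

$$S=\{(z,\zeta)\mid z\in Z,\ F(z)\le\zeta\le M\}.$$

**THEOREM 3.** *Suppose that $\nabla^2F$ has at most $\nu\ge1$ negative eigenvalues throughout a neighbourhood of $Z$, and exactly $\nu$ at some point of $Z$. Then $\operatorname{mon}(S)\ge\nu+1$. If, moreover, at each point of $Z$ the Hessian has either exactly $\nu$ negative eigenvalues or at most $\nu$ nonpositive ones, then*

$$\operatorname{mon}(S)=\operatorname{mul}(S)=\nu+1.$$

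*Proof.* By continuity there are $\nu$ negative eigenvalues at some interior point of $Z$. So $F$ is strongly concave on a $\nu$-dimensional ball $U\subset Z$. The function $F(z)-\zeta$ is Lipschitz on $Z\times R$ and nonpositive on $S$, so it is at most $C\operatorname{dist}((z,\zeta),S)$ there. Proposition 3, applied to $x(v)=(v,F(v))$, gives the lower bound.

On $\operatorname{conv}S$ we have $\operatorname{dist}((z,\zeta),S)\le(F(z)-\zeta)_+$. By Corollary 1, the upper bound will follow from a bounded map $\tau:Z\to R^\nu$ such that

$$F(\bar z)-\sum_i\alpha_iF(z^i)\le C\,V(\tau)\tag{11}$$

for all convex combinations. We first find such a map on a ball about any given $z^0\in Z$. We use orthonormal coordinates $z=(v,w)$, where $v\in R^\nu$ corresponds to the $\nu$ smallest eigenvalues of $\nabla^2F(z^0)$.

Suppose at most $\nu$ eigenvalues are nonpositive. Then $F+C|v|^2$ is convex near $z^0$ for large $C$, and (11) holds there with $\tau(z)=v$.

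Suppose instead that exactly $\nu$ eigenvalues are negative. On a product of small balls about $z^0$, the block $F_{vv}$ is negative definite. The Schur complement $F_{ww}-F_{wv}F_{vv}^{-1}F_{vw}$ is positive semidefinite there, since otherwise there would be more than $\nu$ negative eigenvalues. Consider the partial Legendre transform

$$F^*(\xi,w)=\max_v\{F(v,w)-\langle\xi,v\rangle\},$$

with $v$ ranging over its ball. Restrict $(\xi,w)$ to a product of small closed balls about $(F_v(z^0),w^0)$. By the implicit function theorem, the maximizer $v(\xi,w)$ is interior and of class $C^1$. Hence $\nabla F^*=(-v(\xi,w),F_w(v(\xi,w),w))$ is of class $C^1$, and $F^*_{ww}$ is the Schur complement above.

Thus $\Phi(\xi,z)=\langle\xi,v\rangle+F^*(\xi,w)$ is convex in $z$ and is at least $F(z)$. For $z$ in a smaller ball, equality holds at $\xi=\tau(z):=F_v(z)$, where the gradient of $\Phi$ in $\xi$ vanishes. Therefore

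$$F(\bar z)\le\Phi(\bar\tau,\bar z)\le\sum_i\alpha_i\Phi(\bar\tau,z^i)\le\sum_i\alpha_i\big(F(z^i)+C|\bar\tau-\tau^i|^2\big),$$

which is (11).

Now partition $Z$ into finitely many sets $Z_1,\dots,Z_N$, each contained in one of these balls. Define $\tau$ on $Z_l$ as the corresponding local map plus a constant vector. Choose the constants so that the sets $\tau(Z_l)$ are at mutual distance at least 1.

In any convex combination, some $Z_l$ carries total weight $\mu\ge1/N$. Discard the other points and renormalize. Since $F$ is bounded and Lipschitz on $Z$, the left side of (11) changes by at most $C(1-\mu)$. By the local estimate, its new value is at most $C\mu^{-2}V(\tau)\le CN^2V(\tau)$, where $V(\tau)$ refers to the original combination. Finally, $V(\tau)\ge2\mu(1-\mu)\ge2(1-\mu)/N$. This proves (11) on $Z$. □

**EXAMPLE 1.** For a quadratic $F$ with $\nu\ge1$ negative eigenvalues, both ranks equal $\nu+1$. In particular, they equal $p+1$ for $F=z_1z_2+\dots+z_{2p-1}z_{2p}$, although $2p$ linear forms appear.

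**EXAMPLE 2.** Let $F=z_1\cdots z_m$ with $m\ge2$ and $Z\subset R^m_{++}$. The Hessian is congruent to $ee^T-I$, so $\nu=m-1$ and both ranks equal $m$. No choice of additional variables, convex functions and increasing $\varphi$ gives a stable formulation of this set with lower rank.

## 7. Discussion

(1) The set $S_0$ has detail at infinitely many scales. For finite data, the difference between $2m$ and $2m-1$ factors appears in the size of the constant in (3). Recall from [13] that a *polyblock* is a finite union of boxes $[0,z^l]$, and that the $z^l$ are its vertices.

**PROPOSITION 4.** *Let $m\ge2$.*

(i) *Every polyblock in $[0,4]^m$ with $N$ vertices has a stable linear multiplicative formulation of rank $2m$ in which $D$ is a polytope, there are $N$ additional variables, and $\Gamma$ and $\max_D|g|$ are bounded in terms of $m$ alone.*

(ii) *For each $L\ge1$ there is a polyblock in $[0,4]^m$ with $2^{(m-1)L}$ vertices, all of whose stable reverse convex formulations of rank at most $2m-1$ satisfy*

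$$\Gamma\,(1+\max_D|g|)^2\ge\frac{L}{64m}.$$

*Proof.* For a polyblock $S$ put $h(y)=\min_l\max_i(y_i-z^l_i)$. This is the violation function of $S-R^m_+$, and $h_+\le\operatorname{dist}(\cdot,S)\le\sqrt m\,h_+$ on $R^m_+$.

(i) For $\beta=0$ and $Y=[0,4]^m$, the code in the proof of Theorem 1 is bounded in terms of $m$ alone, by Lemma 1(ii). Restrict it to the vertices. Proposition 1 then gives $E=\operatorname{conv}\{(z^l,v^l)\}$, and the required formulation is

$$0\le y\le\sum_l\alpha_lz^l,\qquad\alpha\ge0,\qquad\sum_l\alpha_l=1,\qquad\prod_{i=1}^{2m}\Big(\sum_l\alpha_lv^l_i\Big)\le1.$$

(ii) Perform $L$ stages of the Cantor construction with $\ell_j=2^{-j}/L$. Let $T$ contain one point from each of the $2^{dL}$ resulting cubes, and take the vertices $y(t,3)$, $t\in T$.

If $s(\delta)=0$, then $|t(\delta)|_\infty\le m\max_i\delta_i$. Hence $h(y(t,3))\ge\operatorname{dist}_\infty(t,T)/m$ for all $t$. So a segment joining vertices from different cells of generation $j$ contains a point where $h\ge\ell_j/(2m)$.

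As in (10), any code for $S$ satisfies the hypothesis of Lemma 3 with $r_j=\sqrt{\ell_j/(4m)}$. If its dimension is at most $2d$, the lemma gives $\sup|\tau|\ge\frac1{16}\sqrt{L/m}$. Comparison with the bound in Proposition 2 proves the claim. □

(2) Fewer factors can be used at the price of a weaker error bound. The threshold exponent is as follows.

**PROPOSITION 5.** *Let $2\le k\le2m-1$ and $0<\omega\le1$. If $\omega<(k-1)/(2m-2)$, then for arbitrary $G$ the conclusion of Theorem 1 holds with $k$ factors and with* (6) *replaced by*

$$h_+(g(x))\le\Gamma\Big(\prod_{i=1}^k v_i-1\Big)^{\omega}.$$

*If $\omega>(k-1)/(2m-2)$, then $S_0$ has no reverse convex formulation of rank $k$ satisfying* (3) *with $h_+^\omega$ in place of $h_+$.*

*Proof.* Put $p=k-1$ and $\gamma=1/(2\omega)$. In the first case $p\gamma>d$. By (7) with $\beta=0$ and Jensen's inequality,

$$h_+(\bar y)^{2\gamma}\le C\sum_{i,j}\alpha_i\alpha_j|t^i-t^j|^{2\gamma}.$$

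So Lemma 2 gives a code of dimension $p$ for $(G\cap Y,h_+^{2\gamma})$, and we conclude as in Theorem 1.

In the second case $p\gamma<d$. Given such a formulation, Proposition 2 yields a code of dimension $p$ for $(S_0,\operatorname{dist}(\cdot,S_0)^{2\gamma})$. As in (10), Lemma 3 applies with $r_j$ proportional to $(2^{-j}j^{-2})^\gamma$. Then $2^{jd/p}r_j\to\infty$, a contradiction. □

In particular, two factors always give an exact reformulation. For $k=2m-1$ every exponent below 1 is attainable, while Theorem 2 shows that the exponent 1 in general is not.

(3) These results concern the expressive power of formulations. The set $E$ may be as hard to describe as $G$, and we do not claim that (PQ) is faster to solve than (Q). We also do not know whether the additional hypothesis in the second part of Theorem 3 can be dropped.

## 8. Conclusion

When additional variables and compact convex constraints are free and a linear error bound is required, the monotonic constraints of [13] describe the same compact sets as linear multiplicative constraints. Their advantage lies in the rank, which they can reduce by a factor of two and never by more. The full saving occurs for some continuously differentiable constraints, while a constraint of class $C^{1,1}$ can always be replaced by a product of the same rank.
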